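# Harmonic Weighted Majority and the Limits of Data-Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** online learning, expert advice, distributed computing, gossip, lower bounds

## Abstract

We determine how much an agent can gain from a sparse network when all agents receive i.i.d. data and share $P$ experts. For bounded degree and a fixed gap between the best expert and the others, the optimal regret of agent $i$ has the order of the smallest $t$ with $tV_i(t)\ge\log P$, where $V_i(t)$ counts the agents within distance $t$. Both Distributed Weighted Majority algorithms of Ouyang and Gray miss this optimum. Harmonic averaging of the weights attains it for every agent of every bounded-degree graph. On $\mathbb Z^d$, the regrets of arithmetic, geometric and harmonic averaging have exact orders $\log P$, $(\log P)^{2/(d+2)}$ and $(\log P)^{1/(d+1)}$. We also construct 3-regular graphs on which harmonic averaging has average regret $O(\log\log P)$, while every polynomial gossip protocol, however accelerated or tuned, has average regret $\Omega((\log P)^{1/4})$.

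## 1 Introduction

A learner in a network sees few examples itself, but its neighbors' messages reflect many more. Ouyang and Gray (2011) asked how many examples these messages are worth. They gave two distributed versions of Weighted Majority (Littlestone & Warmuth, 1994): DWM-I averages the agents' weights geometrically, and DWM-A averages them arithmetically. Their analysis and experiments, on the complete graph, favored DWM-A. They left other graphs to future work.

The question has a simple quantitative form. A lone agent needs about $\log P$ rounds to find the best of $P$ experts. After $t$ rounds in a network, an agent can have heard about at most $tV_i(t)$ examples. Can it use all of them by keeping one weight per expert and averaging, without identifiers or knowledge of the graph?

In this paper we show that it can, up to a constant factor in time, and that the choice of mean is decisive. The table gives the worst-case individual regret for a fixed gap, when agents follow their heaviest expert.

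| | Lattice $\mathbb Z^d$ | Leaf of a large complete binary tree |
|---|---|---|
| No communication | $\Theta(\log P)$ | $\Theta(\log P)$ |
| Arithmetic (DWM-A) | $\Theta(\log P)$ | $\Theta(\log P)$ |
| Geometric (DWM-I) | $\Theta((\log P)^{2/(d+2)})$ | $\Omega((\log P)^{1/2})$ |
| Harmonic (DWM-H) | $\Theta((\log P)^{1/(d+1)})$ | $\Theta(\log\log P)$ |
| Best possible | $\Theta((\log P)^{1/(d+1)})$ | $\Theta(\log\log P)$ |

The differences come from poor experts that happen to be lucky. Under arithmetic averaging, luck in a region of constant size keeps such an expert heavy. Under geometric averaging, it needs luck in the region that a random walk explores. Under harmonic averaging, it needs luck throughout a ball whose radius grows linearly in time.

### 1.1 Related Work

Dekel et al. (2012) obtained speedups on i.i.d. data by aggregating mini-batches over the whole network. For adversarial data with gradient feedback, collaboration does not improve the worst case (Patel et al., 2023).

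The closest comparisons of means are in social learning. Kayaalp et al. (2022) showed that geometric pooling rejects a false hypothesis at a faster asymptotic rate than arithmetic pooling. The idea of propagating low beliefs is due to Mitra et al. (2019), who used a minimum rule. Oukaci et al. (2026) analyze a family of rules that includes harmonic aggregation. These works fix the network and the hypotheses and let time grow. Finite-time bounds for geometric pooling (Shahrampour et al., 2016; Nedić et al., 2017) depend on the size or the spectral gap of the network. Our bounds depend only on local volume growth, and they are matched by a lower bound for all algorithms.

Berthier et al. (2018) accelerate gossip with polynomials of the averaging matrix. Their ideal benchmark is the average over a ball, which in general has no cheap iteration. For selecting an expert, we show that polynomials can be exponentially slower than this benchmark, while a nonlinear iteration matches it. The quadratic lower bound of Olshevsky and Tsitsiklis (2010) for smooth memoryless iterations concerns computing an average, which DWM-H does not do.

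Our analysis views a weight as the partition function of a directed polymer. On lattices, it is known that the two tails of such quantities decay at different speeds (Kesten, 1986; Chow & Zhang, 2003; Ben-Ari, 2009). We borrow this idea, and Section 6 adapts the disjoint-tubes argument from that literature. Theorem 3.2 uses an argument that needs no lattice structure.

## 2 Setup and Power-Mean Meta-Algorithm

The agents are the vertices of a connected graph, finite or infinite. Agent $i$ has $N_i-1$ neighbors, where $N_i\le K$ and $K\ge2$. Put $W_{ij}=1/N_i$ if $j$ is $i$ or a neighbor of $i$, and $W_{ij}=0$ otherwise. The measure $(N_j)$ is reversible, hence invariant, for $W$. Let $B_i(t)$ be the ball of radius $t$ about $i$, and let $V_i(t)=|B_i(t)|$. Logarithms are natural.

In each round, every agent receives an instance, predicts a label in $\{\pm1\}$, sees the true label, and exchanges one message with each neighbor. Labeled examples are i.i.d. across agents and rounds. Some such assumption is needed, since agents with identical streams gain nothing from each other.

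There are $P\ge2$ shared experts. Let $\ell_{i,p}^t\in\{0,1\}$ indicate that expert $p$ errs at agent $i$ in round $t$, and let $\mu_p$ be its mean. The best expert is $p^*$, abbreviated to $*$ in subscripts. A problem has *gap* $\Delta$ if $\mu_p\ge\mu_*+\Delta$ for all $p\ne p^*$.

**Definition 2.1.** Fix $\Delta\in(0,1/4]$, and let $M_i(T)$ count the mistakes of agent $i$ in $T$ rounds. The worst-case *individual regret* $R_i$ is the supremum of $\mathbb E M_i(T)-T\mu_*$ over all $T$ and all problems with $P$ experts and gap $\Delta$. We also define
$$\tau_i=\min\{t\in\mathbb N:\ tV_i(t)\ge\log P\}.$$

> **Algorithm 1. Power-mean DWM: agent $i$** (penalty $\alpha\in(0,1)$, order $r$)
>
> Set $w_{i,p}^0=1$ for all $p$. For $t=1,2,\dots$:
> 1. Predict by a vote of the experts.
> 2. Update $\widetilde w_{i,p}^t=\alpha^{\ell_{i,p}^t}w_{i,p}^{t-1}$.
> 3. Communicate, and set $w_{i,p}^t=\big(\sum_jW_{ij}(\widetilde w_{j,p}^t)^r\big)^{1/r}$.

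The order $r=1$ gives DWM-A, and the limit $r=0$ gives DWM-I. We call the case $r=-1$ **DWM-H**.

A *monotone vote* predicts $\operatorname{sign}(\sum_pq_py_p)$, where $y_p$ is the prediction of expert $p$ and $\operatorname{sign}(0)=1$. The votes $q_p\ge0$ depend on the past only, and $q_p\ge q_{p'}$ whenever $w_p\ge w_{p'}$. Our lower bounds hold for every monotone vote.

Our upper bounds use the *leader vote*, in which $q_p=1$ for the heaviest experts and $q_p=0$ for the others. The original vote $q_p=w_p$ must be sharpened in some such way. All weights lie in $[\alpha^t,1]$, so under that vote $P-1$ copies of a poor expert prevail for $\log(P-1)/\log(1/\alpha)$ rounds, whatever the mean.

**Path formula.** Define the *score* $h=\log w/\log\alpha$, so that lower scores are better, and put $\theta=r\log\alpha$. Let $\mathbf E_i$ denote expectation over a walk $X_0=i,X_1,\dots$ with transition matrix $W$, the data being fixed. Unrolling Algorithm 1 gives, for each expert,
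$$h_i^t=\frac1\theta\log\mathbf E_i\,e^{\theta S_t},\qquad S_t=\sum_{k=1}^t\ell_{X_k}^{\,t+1-k}.\tag{1}$$
For $\theta=0$ this reads $h_i^t=\mathbf E_iS_t$. DWM-H has $\theta>0$, and DWM-A has $\theta<0$.

**The hard problem.** All our lower bounds use the following problem. The instance $y$ is uniform on $\{\pm1\}^P$, and expert $p$ predicts $y_p$. The label is $y_*$, flipped independently with probability $1/4$. The experts' mistakes are then independent, with $\mu_*=1/4$ and $\mu_p=1/2$ otherwise.

Suppose that, given the past, an agent's expected prediction on $y$ is $F(y)\in[-1,1]$. Write $\widehat F(p)=\mathbb E_y[F(y)y_p]$. The agent's mistake probability exceeds $\mu_*$ by
$$\tfrac14\big(1-\widehat F(p^*)\big)\ge0.\tag{2}$$
So lower bounds for separate rounds can be added.

We often use Hoeffding's inequality: a sum of independent variables with ranges of lengths $c_k$ deviates from its mean by $u$ or more, in a given direction, with probability at most $\exp(-2u^2/\sum c_k^2)$.

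## 3 Distributed Weighted Majority by Harmonic Averaging

We first bound what any algorithm can do, even with unlimited messages and full knowledge of the graph.

**Theorem 3.1.** *For every graph, algorithm and agent, $R_i\ge\tau_i/70$.*

*Proof.* Take the hard problem with $p^*$ uniform, and let $0\le t<\tau_i$. The function $F$ used in round $t+1$ depends on internal randomness and on at most $n=tV_i(t)<\log P$ examples.

Let $\mathbb E_0$ refer to uniform labels independent of the instances. For each $p^*$, the likelihood ratio of the $n$ examples against this law is at most $(3/2)^n\le P^{0.41}$. Bessel's inequality gives $\sum_p\widehat F(p)^2\le1$. Therefore
$$\frac1P\sum_p\mathbb E_{p^*=p}\widehat F(p)\le P^{0.41}\,\mathbb E_0\frac1P\sum_p|\widehat F(p)|\le P^{-0.09}.$$
By (2), each of the first $\tau_i$ rounds costs at least $(1-2^{-0.09})/4>1/70$ on average over $p^*$. Some $p^*$ has total cost at least the average. ∎

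**Theorem 3.2.** *Run DWM-H with $\alpha=e^{-\varepsilon}$, where $0<\varepsilon\le1$, on any graph and any problem. Let $t\ge8K\tau_i/\varepsilon^2$. With probability at least $1-2e^{-\varepsilon^2t/(4K)}$, every expert with $\mu_p\ge\mu_*+\varepsilon$ satisfies*
$$h_{i,p}^t>h_{i,*}^t+\varepsilon t/8.$$
*In particular, with $\varepsilon=\Delta$ and the leader vote, every agent has*
$$R_i\le 11K\tau_i/\Delta^2.$$

*Proof.* Here $\theta=\varepsilon$. Along a fixed path, $S_t$ is binomial. So (1) and Hoeffding's lemma give $\mathbb E e^{\varepsilon h_{i,*}^t}\le e^{\varepsilon\mu_*t+\varepsilon^2t/8}$. By Markov's inequality,
$$\Pr\big(h_{i,*}^t\ge\mu_*t+\varepsilon t/4\big)\le e^{-\varepsilon^2t/8}\le e^{-\varepsilon^2t/(4K)}.\tag{3}$$

Next we bound all scores from below. Write $\tau=\tau_i$, $B=B_i(\tau)$ and $V=|B|$. Let $\nu_0$ be the probability measure on $B$ proportional to $N_j$, and let $\nu_k=\nu_0W^k$. Since $(N_j)$ is invariant, all $j$ and $k$ satisfy
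$$\nu_k(j)\le \frac{N_j}{\sum_{j'\in B}N_{j'}}\le \frac KV.\tag{4}$$

The walk may pause, so $W^\tau(i,j)\ge K^{-\tau}\ge K^{-\tau}\nu_0(j)$ for every $j\in B$. Discard the first $\tau$ terms of $S_t$, which are nonnegative. The Markov property and Jensen's inequality give
$$e^{\varepsilon h_{i,p}^t}\ge K^{-\tau}\,\mathbf E_{\nu_0}e^{\varepsilon S_{t-\tau}}\ge K^{-\tau}e^{\varepsilon A_p},\qquad A_p=\sum_{k=1}^{t-\tau}\sum_j\nu_k(j)\,\ell_{j,p}^{\,t-\tau+1-k}.$$

The terms of $A_p$ are independent, and $\mathbb EA_p\ge\mu_pt-\tau$. By (4), the squared coefficients sum to at most $tK/V$. Hence
$$\Pr\big(A_p\le\mu_pt-\tau-\varepsilon t/2\big)\le e^{-\varepsilon^2tV/(2K)}.$$
We have $\log P\le\tau V\le\varepsilon^2tV/(8K)$. So the union of these events over $p$ has probability at most $e^{-\varepsilon^2t/(4K)}$. Outside it, using $1+\log K\le K$,
$$h_{i,p}^t>\mu_pt-\frac{\varepsilon t}2-\tau\Big(1+\frac{\log K}{\varepsilon}\Big)\ge\mu_pt-\frac{5\varepsilon t}8$$
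for every $p$. With (3), this proves the first claim.

For the second, put $t_0=8K\tau/\Delta^2$ and $c=\Delta^2/(4K)$, so that $ct_0\ge2$. The regret of a round is at most the probability that $p^*$ is not the unique leader. Thus
$$R_i\le t_0+1+\sum_{t\ge t_0}2e^{-ct}\le t_0+1+\frac{4e^{-2}}c\le\frac{11K\tau}{\Delta^2}.\qquad∎$$

For fixed $K$ and $\Delta$, the optimal regret is therefore $\Theta(\tau_i)$. One value of $\alpha$ attains it for all $P$, all graphs and all agents at once. When balls grow exponentially, $\tau_i=\Theta(\log\log P)$. Even on a path, or any connected graph with at least $\sqrt{\log P}$ agents, $\tau_i\le\lceil\sqrt{\log P}\rceil$.

The result needs little numerical precision. The score update is 1-Lipschitz in the maximum norm, so rounding to multiples of $\varepsilon/16$ in every round moves a score by at most $\varepsilon t/32$. The margin in Theorem 3.2 absorbs this, and messages of $O(\log(2t/\varepsilon))$ bits per expert suffice.

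## 4 Arithmetic and Geometric Averaging

We now show that the two original means fall short. The following lemma converts lucky experts into regret. From here on, $P$ exceeds a sufficiently large absolute constant.

**Lemma 4.1.** *Suppose that after $t$ rounds an agent scores every expert by the same fixed function of that expert's mistakes, and uses a monotone vote. Suppose that on the hard problem some number $z$ satisfies*
$$\Pr(h_*\ge z)\ge\tfrac1{12},\qquad \Pr(h_p\le z)\ge\tfrac12P^{-0.7}\quad(p\ne p^*).$$
*Then the expected regret in round $t+1$ is at least $1/60$.*

*Proof.* The scores are independent. The number of $p\ne p^*$ with $h_p\le z$ is binomial with mean at least $(P-1)P^{-0.7}/2$. By Chebyshev's inequality, it is at least $P^{1/4}$ with probability $1-o(1)$. So with probability at least $1/12-o(1)$, at least $P^{1/4}$ other experts have $q_p\ge q_*$.

For a weighted vote,
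$$\widehat F(p^*)=\Pr\nolimits_y\Big(-q_*\le\sum_{p\ne p^*}q_py_p<q_*\Big),$$
which vanishes if $q_*=0$. Erdős (1945) proved that a sum with independent uniform signs, and with $n$ coefficients at least $q>0$, lies in a given half-open interval of length $2q$ with probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}\le n^{-1/2}$. On the event above, this gives $\widehat F(p^*)\le P^{-1/8}$. By (2), the regret is at least $1/48-o(1)$. ∎

We will check the second hypothesis through one observation:

> **(L)** If a set $H$ of agents satisfies $t|H|\le\log P$, then an expert $p\ne p^*$ shows any prescribed pattern of mistakes on $H$ in the first $t$ rounds with probability $2^{-t|H|}\ge P^{-0.7}$.

Let $\sigma_t(H)$ be the probability that the walk from $i$ stays in $H$ for $t$ steps. Let $\lambda(H)$ be the largest eigenvalue of the submatrix $W_H$.

**Theorem 4.2.** *Let $H\ni i$ be finite and connected, with $\lambda(H)>\beta:=(3+\alpha)/4$. Then DWM-A has*
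$$R_i\ge\frac{\log P}{60|H|}-C,$$
*where $C$ depends only on $K$, $|H|$ and $\lambda(H)/\beta$.*

*Proof.* Let $j$ maximize the positive Perron eigenvector of $W_H$. Then $(W_H^t\mathbf 1)_j\ge\lambda(H)^t$. The walk from $i$ follows a shortest path to $j$ inside $H$ with probability at least $K^{-|H|}$. Hence $\sigma_t(H)\ge K^{-|H|}\lambda(H)^t$. This is at least $2\beta^t$ for all $t\ge t_1$, where $t_1$ depends only on the stated quantities.

By (1), the weights are $w_i^t=\mathbf E_i\alpha^{S_t}$. An expert with no mistakes on $H$ therefore has weight at least $\sigma_t(H)$. The best expert has expected weight $\beta^t$, so its weight is at most $2\beta^t$ with probability at least $1/2$. By (L), Lemma 4.1 applies whenever $t_1\le t\le(\log P)/|H|$. ∎

So the speedup of DWM-A is $O(|H|)$, however large the network is. There are two easy ways to find a suitable $H$ of constant size.

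- **Small boundaries.** Let $|\partial H|$ count the edges leaving $H$. The Rayleigh quotient of the constant function gives $\lambda(H)\ge1-|\partial H|/|H|$. For any fixed $\alpha$, we can thus take a box in $\mathbb Z^d$, or a complete subtree containing a given leaf of a binary tree.
- **All 3-regular graphs.** The walk is the image of the corresponding walk on the infinite 3-regular tree, whose spectral radius is $(1+2\sqrt2)/4$ (Kesten, 1959). The eigenvalues $\lambda$ of balls in the tree increase to this value. The image stays in a ball whenever the lifted walk does, and $\lambda(H)=\lim_t\sigma_t(H)^{1/t}$. So for fixed $\alpha<2\sqrt2-2\approx0.83$, every agent of every 3-regular graph, expanders included, has regret $\Omega(\log P)$.

The next bound covers DWM-I, and it also allows $\alpha$ to depend on $P$ and on the graph.

**Theorem 4.3.** *If $\sigma_t(H)\ge7/8$ and $t|H|\le\log P$, then both DWM-I and DWM-A have $R_i\ge t/60$, for every $\alpha\in(0,1)$.*

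*Proof.* Fix $1\le s\le t$. Put $Y=h_i^s/s$ for DWM-I and $Y=(1-w_i^s)/(1-\alpha^s)$ for DWM-A. In both cases $Y\in[0,1]$ is an increasing function of the score.

By (1), an expert with no mistakes on $H$ has $Y\le1-\sigma_s(H)\le1/8$. The best expert has $\mathbb EY\ge1/4$. For DWM-I this is an equality, and for DWM-A it follows from $\beta^s\le(3+\alpha^s)/4$. Hence the best expert has $Y\ge1/8$ with probability at least $1/8$. Apply (L) and Lemma 4.1 for each $s$. ∎

On $\mathbb Z^d$ we have $\mathbf E_i\|X_t-i\|_2^2\le t$. By Doob's inequality, the Euclidean ball $H$ of radius $\sqrt{8t}$ has $\sigma_t(H)\ge7/8$. Since $|H|=O(t^{d/2})$, we get $R_i=\Omega((\log P)^{2/(d+2)})$.

Now let $i$ be a leaf of a complete binary tree with at least $\log P$ leaves. Let $H$ be the subtree of height $k$ containing $i$, with root $v$. Invariance of $(N_j)$ and symmetry among the $2^k$ leaves give $2^k\cdot2\cdot W^s(i,v)\le N_v\le4$. If $16t\le2^k<32t$, the walk reaches $v$ within $t$ steps with probability at most $1/8$, and $|H|<64t$. Thus $R_i=\Omega(\sqrt{\log P})$, whereas $\tau_i=\Theta(\log\log P)$.

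## 5 Distributed Exponentiated Gradient and Accelerated Gossip

The usual remedy for slow diffusion is momentum, or more generally a well-chosen polynomial in $W$. In this section we show that no such remedy matches harmonic averaging.

**Definition 5.1.** In a *polynomial protocol*, agent $i$ uses after $t$ rounds a monotone vote based on scores
$$h_{i,p}^t=\sum_{s=1}^t\big(Q_s(W)\,\ell_{\cdot,p}^s\big)_i,$$
where lower scores receive at least as many votes. The $Q_s$ are real polynomials of degree at most $t$. They may depend on the graph, $P$, $i$ and $t$, but not on $p$ or on the data.

This class contains DWM-I and the shift-register, Chebyshev and Jacobi accelerations of gossip. It contains Ouyang and Gray's distributed exponentiated gradient on linear losses, with any fixed schedule of step sizes, since normalization does not change the ranking of experts. On a regular graph, it also contains every scheme in which agents keep a vector per expert and apply a common linear update to their own vector and mistake and to the sum of their neighbors' vectors and mistakes.

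**Lemma 5.2.** *Let $\phi$ be supported on a set $H$ with $t|H|\le\log P$. Suppose that $\phi(i)>0$, that $|\phi|\le2\phi(i)$ everywhere, and that $W\phi=\phi$ on $B_i(t-1)$. Then every polynomial protocol has $R_i\ge t/60$.*

*Proof.* The hypotheses persist when $t$ decreases, so it suffices to verify Lemma 4.1 at time $t$. Write the score as $\sum_{j,s}a_{j,s}\ell_j^s$, and put $m=\sum_{j,s}a_{j,s}=\sum_sQ_s(1)$.

We have $(W^k\phi)(i)=\phi(i)$ for $k\le t$. Hence $\sum_{j,s}a_{j,s}\phi(j)=m\phi(i)$, which implies
$$\sum_{j\in H}\sum_s|a_{j,s}|\ge m/2.\tag{5}$$

For $p\ne p^*$, write $h_p=m/2+\sum a_{j,s}(\ell_{j,p}^s-\frac12)$. By (L), with probability at least $P^{-0.7}$ every term with $j\in H$ equals $-|a_{j,s}|/2$. The other terms have an independent symmetric sum, which is nonpositive with probability at least $1/2$. When both events occur, (5) gives $h_p\le m/4$.

For the best expert, $Z=h_*-m/4$ is centered. If $Z\equiv0$, we are done. Otherwise let $v^2=\mathbb EZ^2$. A Bernoulli$(1/4)$ variable has kurtosis $7/3<3$, so $\mathbb EZ^4\le3v^4$. The Hölder and Cauchy–Schwarz inequalities give
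$$v/\sqrt3\le\mathbb E|Z|=2\,\mathbb E\max(Z,0)\le2v\sqrt{\Pr(Z\ge0)}.$$
So $\Pr(h_*\ge m/4)\ge1/12$, and Lemma 4.1 applies with $z=m/4$. ∎

**Theorem 5.3.** *For all large $P$ there are finite connected 3-regular graphs $G_1$ and $G_2$ with the following properties, where DWM-H uses $\alpha=e^{-\Delta}$ and the leader vote.*

1. *In $G_1$, a constant fraction of the agents have regret $O(\log\log P)$ under DWM-H and $\Omega((\log P)^{1/3})$ under every polynomial protocol.*
2. *In $G_2$, the regret averaged over all agents is $O(\log\log P)$ under DWM-H and $\Omega((\log P)^{1/4})$ under every polynomial protocol.*

*Proof.* **The graphs.** Put $b=2L-1$ for $G_1$ and $b=L^2-1$ for $G_2$, where $L=2^k$ is the largest power of two with
$$22L^2(2+L+b)\le\log P.$$
Then $L$ has order $(\log P)^{1/3}$ and $(\log P)^{1/4}$, respectively.

Start with a complete binary tree of depth $\lceil\log_2\log P\rceil>k$, the *core*. To each core leaf attach a path of $L$ new vertices, its *tail*. Also attach to it, by one edge to the root, a complete binary tree with $b$ vertices, its *crown*.

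Finally, raise every degree to 3 by attaching *pads*. A pad is a copy of the complete graph on four vertices with one edge subdivided, joined by one edge at the subdividing vertex. Padding multiplies the number of vertices by at most 11. Crown vertices therefore form a fraction at least $b/(11(2+L+b))\ge1/33$ of the graph.

**Upper bounds.** The core has at least $\log P$ vertices. Every vertex outside the tails and their pads is within distance $O(\log\log P)$ of all of them, so it has $\tau_i=O(\log\log P)$. The remaining vertices have $\tau_i\le L+O(\log\log P)$. In $G_2$ they form a fraction at most $11L/b=O(1/L)$. Theorem 3.2 gives both upper bounds.

**Lower bounds.** Let $i$ be a crown vertex. Let $u$ be the core vertex $k$ levels above the core leaf to which this crown is attached, and let $u'$ be the sibling of $u$. Define $\phi$ as follows.

- On core vertices $a$ levels below $u$, for $0\le a\le k$, put $\phi=2-2^{-a}$.
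- On the $x$-th vertex of each tail below $u$, put $\phi=2+(x-1)/L$.
- On $u'$ and below it, use the negatives of these values.
- On all other core and tail vertices, put $\phi=0$.
- On each crown and pad, copy the value of the vertex to which it is attached.

The equation $W\phi=\phi$ at a vertex says that the differences to its neighbors sum to zero. At level $a<k$ below $u$, the differences are $-2^{-a}$, $2^{-a-1}$ and $2^{-a-1}$. At level $k$ they are $-1/L$, $1/L$ and $0$. At the parent of $u$ they are $1$, $-1$ and $0$. Along tails $\phi$ is linear, and on crowns and pads it is constant. So the equation can fail only at the last vertex of a tail, which is at distance more than $L$ from $i$.

Moreover, $\phi(i)=2-1/L\ge3/2$ and $|\phi|<3$. The support has at most $22L(2+L+b)$ vertices. Lemma 5.2 with $t=L$ gives $R_i\ge L/60$ for every crown vertex. ∎

These lower bounds hold simultaneously on one problem and at one horizon. Part 2 is thus also an exponential separation in the *social regret*, the sum of the individual regrets.

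## 6 Case Study: Lattices

On $\mathbb Z^d$ we can show that the lower bounds of Section 4 are tight, and that DWM-H is optimal without tuning $\alpha$. Let $f_t(\mu)$ be the expected score at agent $i$, after $t$ rounds, of an expert with error rate $\mu$.

**Lemma 6.1.** *On any graph, for each of the three means:*

1. *$\mathbb E e^{u(h_i^t-f_t(\mu))}\le e^{u^2t/8}$ for all real $u$. So a deviation of $\delta t$ in a given direction has probability at most $e^{-2\delta^2t}$.*
2. *$f_t(\mu')-f_t(\mu)\ge\alpha(\mu'-\mu)t$ whenever $\mu'\ge\mu$.*

*Proof.* Changing all the mistakes of one round changes $S_t$ by at most 1 on every path, and so changes (1) by at most 1. Part 1 is then the bounded differences inequality (McDiarmid, 1989) for $t$ independent rounds.

For part 2, extend (1) to entries in $[0,1]$. The derivative $g_{j,s}=\partial h_i^t/\partial\ell_j^s$ is the probability that $X_{t+1-s}=j$ under the path law tilted by $e^{\theta S_t}$. Thus $\sum_{j,s}g_{j,s}=t$.

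Moving $\ell_j^s$ within $[0,1]$ multiplies $g_{j,s}$ by at least $e^{-|\theta|}\ge\alpha$. So the scores at $\ell_j^s=1$ and at $\ell_j^s=0$ differ by at least $\alpha g_{j,s}$. The derivative $f_t'(\mu)$ is the expected sum of these differences, and is therefore at least $\alpha t$. ∎

**Theorem 6.2.** *Fix $d\ge1$, $\Delta\in(0,1/4]$ and any $\alpha\in(0,1)$. On $\mathbb Z^d$, with the leader vote, $R_i=\Theta((\log P)^{1/a})$, where*
$$a=1\ \text{ for DWM-A},\qquad a=1+d/2\ \text{ for DWM-I},\qquad a=1+d\ \text{ for DWM-H}.$$

*Proof.* The lower bounds follow from Theorems 4.2, 4.3 and 3.1.

For the upper bounds, let $\mu$ be a multiple of $\Delta/2$ in $[\mu_*+\Delta/2,\mu_*+\Delta]$. It takes finitely many values, so constants may depend on it. Put $\delta=\alpha\Delta/12$. By Lemma 6.1, $f_t(\mu)\ge f_t(\mu_*)+6\delta t$. We claim that an expert with error rate $\mu$ satisfies
$$\Pr\big(h_i^t<f_t(\mu)-4\delta t\big)\le e^{-ct^a}\tag{6}$$
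for some $c>0$ and all large $t$.

Scores increase with mistakes, so the same bound then holds for every $p\ne p^*$. The best expert fails to be the unique leader with probability at most $e^{-2\delta^2t}+\min(1,Pe^{-ct^a})$. Summing over $t$ gives the theorem. It remains to prove (6).

**DWM-A.** This is Lemma 6.1(1). The argument in this case works on every graph.

**DWM-I.** Here $h_i^t=\sum_{k=1}^t\sum_jW^k(i,j)\ell_j^{t+1-k}$. Discarding the terms with $k\le\delta t$ lowers the mean by at most $\delta t$. By the standard lattice bound $W^k(i,j)\le C_dk^{-d/2}$, the remaining squared coefficients sum to $O(t^{1-d/2})$. Hoeffding's inequality gives (6).

**DWM-H.** Here $\theta>0$; write $f_t=f_t(\mu)$. Split a path of length $t+s$ after $t$ steps, and apply Jensen's inequality to the tilted law of $X_t$. Independence of rounds and translation invariance give $f_{t+s}\ge f_t+f_s$. Hence $f_t/t\to\gamma:=\sup_tf_t/t\le1$.

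For $\|x\|_1\le b$, define
$$u_b(x)=\theta^{-1}\log\mathbf E_0\big[e^{\theta S_b};\,X_b=x\big].$$
Each $u_b(x)$ ranges over an interval of length at most $b$. It obeys the moment bound of Lemma 6.1(1) about its own mean, by the same proof. There are $m\le(2b+1)^d$ choices of $x$, so the usual maximal inequality gives
$$f_b\le\mathbb E\max_xu_b(x)+\frac{\log m}\theta\le\max_x\mathbb Eu_b(x)+\sqrt{\frac{b\log m}2}+\frac{\log m}\theta.$$
We can therefore fix $b$ and $x$ with $\mathbb Eu_b(x)\ge(\gamma-\delta)b$. By reflection, $u_b(-x)$ has the same law as $u_b(x)$.

Put $D=1+\theta^{-1}\log K$, $\rho=\lfloor\delta t/D\rfloor$ and $n=\lfloor(t-\rho)/b\rfloor$. Fix $y\in B_i(\rho)$. Consider the paths that are at $y$ after $t-nb$ steps, and then at $y+x,y,y+x,\dots$ at the ends of $n$ successive blocks of length $b$. Restricting (1) to these paths gives
$$h_i^t\ge U_y-(t-nb)\,\theta^{-1}\log K,$$
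where $U_y$ is a sum of $n$ independent copies of $u_b(x)$. By Hoeffding's inequality, $U_y\le(\gamma-2\delta)nb$ with probability at most $e^{-2\delta^2n}$.

The variable $U_y$ depends only on agents within distance $2b$ of $y$. So $B_i(\rho)$ contains $\Omega(t^d)$ points with independent $U_y$. Except with probability $e^{-ct^{d+1}}$, one of them has $U_y>(\gamma-2\delta)nb$. For large $t$ we then have
$$h_i^t\ge(\gamma-2\delta)t-D(t-nb)\ge(\gamma-3\delta)t-Db\ge f_t-4\delta t.\qquad∎$$

In the terms of Ouyang and Gray's question, a lattice agent with $m$ samples of its own can choose among as many experts as a lone agent with order $m$, $m^{1+d/2}$ or $m^{1+d}$ samples, according to the mean it uses.

## 7 Conclusions and Future Work

On bounded-degree networks with i.i.d. data and a fixed gap, the best individual regret is $\Theta(\tau_i)$. The update-and-average scheme attains it when the mean is harmonic and agents follow the leader. Arithmetic averaging gives only a bounded speedup on lattices and, for $\alpha<2\sqrt2-2$, on every 3-regular graph. Geometric averaging and all its polynomial accelerations can be exponentially worse than the optimum.

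Our bounds are tight in the number of experts and in the graph, with the degree bound and the gap held fixed. We have not shown that the factor $K/\Delta^2$ is optimal. On general graphs we tune $\alpha$ to a lower bound on the gap, although lattices need no tuning. Removing this requirement, and allowing the agents' distributions to differ, remain open.
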